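# Sharp Laws for Second-Split Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-split forgetting time (SSFT) records when a training example is lost as a model is fine-tuned on held-out data. Maini et al. (2022) analyzed it for an overparameterized linear classifier with one mislabeled and one rare example, and showed that at some unspecified time only the former has been forgotten. In this paper, we determine the forgetting times themselves. Our main result is an explicit formula for the margin of every first-split example, valid uniformly over an infinite time horizon. It allows arbitrary group sizes and label noise in both splits, and lowers the required dimension from order $n^2\log n$ to order $n\log n$. From it we obtain (i) the forgetting exponent of mislabeled examples and the limit law for rare ones; (ii) an intermediate-time guarantee whose failure exponent is larger by a factor of $n$; and (iii) the exact signal threshold at which SSFT ranks all mislabeled examples ahead of all rare ones. Finally, we show that no rotation-invariant method can find a mislabeled example among rare ones with signal of smaller order.

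## 1 Introduction

A model may have to memorize an example because its label is wrong or because its subpopulation is small. The first kind of example should be removed, while the second can be valuable [4]. Maini et al. [14] proposed to tell them apart by continuing training on a second split, and observed that mislabeled examples are forgotten much sooner than rare ones.

Their main theorem, on *intermediate-time forgetting*, supports this observation for a linear classifier with $n$ examples per split, dimension $d$, and signal-to-noise ratio $s$. However, it does not (i) say when examples are forgotten; (ii) cover many hard examples or a noisy second split; or (iii) determine how much signal is needed.

In this paper, we answer all three questions. We show that each first-split margin is approximately affine in the logarithm of the fine-tuning time. The intercept is deterministic. The slope is the sum of a vote cast by the example's group in the second split and an independent Gaussian variable. The table compares the resulting guarantees in the setting of [14].

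| | Maini et al. [14] | This paper |
|---|---|---|
| Dimension | $d\gtrsim\max\{n^2\log(n/\delta),\,ns\}$ | $d\gtrsim\max\{n\log(n/\delta),\,s\}$ |
| Failure exponent | at most of order $s^2/d$ | of order $ns^2/(d+ns)$ |
| Separating time | exists | explicit interval |

The formula has three further consequences. **First**, it gives the logarithm of the SSFT to leading order. With strong signal and equal noise rates, a mislabeled example trained on for normalized time $T$ is forgotten at time $T^{2+o(1)}$. **Second**, SSFT separates $M$ mislabeled examples from $N$ rare ones precisely when an explicit multiple of $s\sqrt{n/d}$ exceeds $\sqrt{2\log M}+\sqrt{2\log N}$, up to a factor $1+o(1)$. **Last**, for $M=1$ this matches, up to a constant, a lower bound that we prove for all rotation-invariant methods.

## 2 Related Work

**Example Hardness.** Forgetting events [18] and the area under the margin [16] score examples by their first-split dynamics. SSFT and the data model we study are due to [14]. We know of no later theoretical analysis of SSFT.

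**Benign Overfitting.** Chatterji and Long [2] bound the risk of the maximum-margin classifier on noisy mixtures. Later work [1, 9, 20] weakens their conditions and identifies $ns^2/d$ as the quantity governing test error at weak signal. These results concern the infinite-time limit, in which the first split has been erased, so they do not order the forgetting times. Analyses that control individual margins along the trajectory [2, 5, 12] use near-orthogonality, which requires $d\gtrsim n^2$.

**Implicit Bias and Continual Learning.** Gradient descent converges in direction to the maximum-margin solution [10, 17]. Evron et al. [3] and Jung et al. [11] bound forgetting over sequences of separable tasks. Closest to our dynamics, Xiao and Jia [21] show that logistic gradient descent from a large initialization follows a piecewise linear path. Their dataset is fixed, their constants depend on it, and their time window is bounded. We need per-example estimates that are uniform in $n$, $d$, and time.

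**Proof Techniques.** We borrow the nonexpansiveness of gradient steps from stability theory [8], and the idea of leave-one-out trajectories from [13].

## 3 Method

**Data.** The two splits are indexed by disjoint sets $A$ and $B$ of size $n$. Example $j$ has a group $g(j)$, an observed label $y_j\in\{\pm1\}$, and an input
$$x_j=\mu_{g(j)}+z_j,\qquad z_j\sim\mathcal N(0,I_d)\ \text{independently}.$$
The means are orthogonal. We write $s_g=\|\mu_g\|^2$ and $s=\max_g s_g$. Groups and labels are arbitrary and fixed, so random groups and random label flips are covered by conditioning. This contains the model of [14] after rescaling, with $s=k\mu^2/\sigma^2$ in their notation.

**Procedure.** Let $\mathcal L_S(w)=\sum_{j\in S}e^{-y_j\langle x_j,w\rangle}$. Starting from zero, we take $T$ gradient steps on $\mathcal L_A$ with learning rate $\eta_A$, obtaining iterates $w_A(t)$. We then run gradient descent on $\mathcal L_B$ with learning rate $\eta_B$ from $w_B(0)=w_A(T)$. We measure time in the two stages by
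$$L=\log(\eta_A dT),\qquad R=R(t)=\log(\eta_B dt).$$

**Definition 1 (Second-Split Forgetting Time [14]).** For $i\in A$, let $m_i(t)=y_i\langle x_i,w_B(t)\rangle$. Then $\mathrm{ssft}_i$ is the least $t$ such that $m_i(t')\le0$ for all $t'\ge t$, or $\infty$ if there is none.

We call $\tau_i=R(\mathrm{ssft}_i)/L$ the *forgetting exponent*. Thus $\eta_Bd\cdot\mathrm{ssft}_i=(\eta_AdT)^{\tau_i}$.

### 3.1 Example Characterization

The margin formula holds for any groups and labels. For some of its consequences we use the following *noisy mixture*. There are two typical groups, with signal $s$ and true labels $+1$ and $-1$. Each has $(\pi+o(1))n$ members in split $S$, of which a fraction $p_S+o(1)$ have flipped labels. Here $\pi\in(0,1/2]$ and $p_A,p_B\in[0,1/2)$ are fixed, and all other groups are arbitrary.

We distinguish three kinds of first-split examples. **(i) Mislabeled Examples:** the set $\mathcal M$ of the $M\ge1$ flipped members of the typical groups. **(ii) Rare Examples:** the set $\mathcal R$ of the $N\ge1$ examples whose groups are absent from $B$. **(iii) Complex Examples:** correctly labeled members of frequent groups with weaker signal. We write
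$$\theta_S=1-2p_S,\qquad \lambda=\frac{\pi ns}{d+\pi ns},\qquad \kappa=\theta_B\,\pi s\sqrt{n/d}.$$

## 4 Theoretical Results

Let $n_g^S$ be the number of members of group $g$ in split $S$, and let $b_g^S$ be the sum of their labels. Define
$$\lambda_g^S=\frac{s_gn_g^S}{d+s_gn_g^S},\qquad \nu_g^S=\frac{s_gb_g^S}{d+s_gn_g^S},\qquad \rho_S^2=\frac1d\Big(n-\sum_g b_g^S\nu_g^S\Big).$$
We think of $\nu_g^S$ as the vote of group $g$. Put $\rho=\max\{\rho_A,\rho_B\}\le\sqrt{n/d}$, and set
$$\ell=\log(d/\delta),\qquad \chi=\log(2+ns/d),\qquad \varepsilon=\sqrt{n/d}\,\big(\sqrt\ell+\rho\sqrt s\big)+\chi/L.$$
Throughout, $C$ and $c$ denote large and small positive absolute constants. We assume:

**(A.1)** $0<\delta\le1/3$ and $n\ge\log(1/\delta)$.

**(A.2)** $s\le d$, $L>0$, and $\varepsilon\le c$.

**(A.3)** $\eta_A\le d^{-4}$ and $\eta_B\le d^{-7}e^{-14L}$.

For any labels, $\varepsilon\le c$ holds once $d\ge Cn\max\{\log(n/\delta),\sqrt s\}$ and $L\ge C\chi$. In the setting of [14], the condition $d\ge Cn\sqrt s$ is unnecessary. Assumption (A.3) is an explicit form of the small learning rate required there.

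### 4.1 First-split Learning

At the end of the first stage, every first-split example has margin $(1+O(\varepsilon))L$, whether it is typical, mislabeled, rare, or complex (Appendix A.2). To leading order, all examples therefore enter the second stage on equal terms.

### 4.2 Second-split Forgetting

We state the results informally here. Appendix A contains the formal statements (Theorems 5–9) and their proofs.

**Theorem 1 (Margin Law (informal)).** *There are independent standard Gaussians $\xi_i$ such that, with high probability, for all $i\in A$ and all $t$ with $R(t)\ge L$,*
$$m_i(t)\approx\big(1-y_i\lambda_g^B\nu_g^A\big)L+\big(y_i\nu_g^B+\rho_B\xi_i\big)R(t),\qquad g=g(i).$$

*Proof Sketch.* We replace the Gram matrix by its expectation. The resulting dynamics split into order-preserving systems of dimension two, which we solve. Nonexpansiveness keeps the true weights close to this reference in Euclidean norm. That bound is too coarse for a single margin, so we also remove example $i$ and use its independence from the remaining trajectory. After normalization, that entire infinite trajectory has a net of polynomial size.

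**Theorem 2 (Forgetting Times (informal)).** *As $\varepsilon\to0$ in the noisy mixture:*

1. *If $\kappa\gg\sqrt{\log 2M}$, every mislabeled example has $\tau_i\sim(1+\lambda^2\theta_A)/(\lambda\theta_B)$.*
2. *If $ns\ll d$, a rare example has $\tau_i\approx\sqrt{d/n}\,/\max\{-\xi_i,0\}$.*
3. *If $ns\ll d$, a complex example from group $g$ is never forgotten with probability $\Phi(y_is_gb_g^B/\sqrt{nd})+o(1)$, where $\Phi$ is the Gaussian CDF.*

*Proof Sketch.* We locate the zero of the affine function in Theorem 1.

**Theorem 3 (Intermediate-Time Forgetting (informal)).**

1. *In the setting of [14], the mislabeled example is forgotten and the rare one retained throughout an explicit interval, except with probability $\delta+4\exp(-c\,ns^2/(d+ns))$.*
2. *In the noisy mixture, the event that all mislabeled examples are forgotten before any rare one has a sharp threshold at $\kappa=\sqrt{2\log M}+\sqrt{2\log N}$.*

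*Proof Sketch.* Near the threshold, all intercepts agree to leading order. Mislabeled margins fall at rates proportional to $\kappa-\xi_i$, and rare ones at rates proportional to $-\xi_i$. We compare the extremes of the two samples.

**Theorem 4 (Optimality (informal)).** *If $ns^2\le cd\log(N+1)$, no rotation-invariant method reliably finds one mislabeled example among $N$ rare ones.*

*Proof Sketch.* We rotate the means at random. The candidates are then within relative entropy $O(ns^2/d)$ of pure noise, under which they are exchangeable.

## 5 Conclusion

In the linear model, one formula determines when each example is forgotten and how much signal SSFT needs. Our analysis is limited to Gaussian noise and full-batch descent on the exponential loss. With a constant fraction of flipped labels it needs $d\gg n\sqrt s$, and the limit law for rare examples needs $ns\ll d$. Future work may remove these conditions, find the best constant in Theorem 4, and account for weight decay and feature learning.

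---

# Supplementary Material

## A Theoretical Results

### A.1 Preliminaries

Put $\zeta_j=y_jz_j$ and $v_j=y_jx_j=y_j\mu_{g(j)}+\zeta_j$. Let $Z$ and $V$ be the $d\times2n$ matrices with these columns, and let $K=V^\top V$. Every iterate has the form $w=V\beta$, where a step on split $S$ adds $\eta_Se^{-\langle v_j,w\rangle}$ to $\beta_j$ for each $j\in S$. By (A.2), both $d/n$ and $L$ exceed a large constant, and $\log2\le\chi\le\varepsilon L$.

**Reference Dynamics.** We run the same procedure on the vectors $\bar v_j=(y_j\mu_{g(j)},\sqrt d\,e_j)\in\mathbb R^{d+2n}$, and mark the resulting quantities with a bar. Their Gram matrix is $\bar K=\mathbb EK\succeq dI$. Write $\|a\|_*^2=a^\top\bar Ka$. The reference margins $\bar m=\bar K\bar\beta$ satisfy
$$\bar m_j=y_jF_{g(j)}+d\bar\beta_j,\qquad F_g:=s_g\sum_{j:\,g(j)=g}y_j\bar\beta_j.\tag{1}$$

Let $\alpha^S_j=(1-y_j\nu^S_{g(j)})/d$ for $j\in S$, and $\alpha_j^S=0$ otherwise. Substitution gives $(\bar K\alpha^S)_j=1$ for $j\in S$, and hence $\|\alpha^S\|_*=\rho_S$. Since $\|\bar v_j\|^2\le2d$, Cauchy–Schwarz gives $\rho_S\ge(2d)^{-1/2}$.

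Finally, let
$$u=V\alpha^B,\qquad \xi_i=\langle\zeta_i,u\rangle/\|u\|\quad(i\in A).$$
The vector $u$ depends only on the second split, so the $\xi_i$ are independent standard Gaussians.

**Theorem 5 (Margin Law).** *Under (A.1)–(A.3), the following holds with probability at least $1-\delta$. For every $i\in A$ we have $|\xi_i|\le C\sqrt\ell$ and $|m_i(0)-L|\le C\varepsilon L$. Moreover, with $g=g(i)$, for every $t$ with $R=R(t)\ge L$,*
$$\Big|m_i(t)-(1-y_i\lambda_g^B\nu_g^A)L-(y_i\nu_g^B+\rho_B\xi_i)R\Big|\le C\varepsilon L+C\sqrt{\frac{n(\ell+s_g)}d}\,\rho R.\tag{2}$$

The right side of (2) is always $O(\varepsilon R)$. We prove the theorem in Appendices A.2 and A.3, using Lemmas 1–5 of Appendix A.7. We work on the intersection of the events of Lemmas 1 and 5. A superscript $(i)$ denotes the run in which example $i\in A$ is deleted, with the same $T$ and learning rates.

### A.2 Learning Stage

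Fix $i\in A$, and let $r_t=d\beta_i(t)$ for $t\le T$. Lemmas 3 and 4 give
$$\|w_A(t)\|\le C\rho L,\qquad \langle\mu_g,w_A(t)\rangle=F_g(t)+O(\varepsilon L)\quad\text{for every }g,$$
$$\|w_A^{(i)}(t)\|\le C\big(\rho L+r_t/\sqrt d\big),\qquad \langle\zeta_i,w_A(t)-w_A^{(i)}(t)\rangle=(1+O(\varepsilon))r_t.$$
Lemma 5 then gives $|\langle\zeta_i,w_A^{(i)}(t)\rangle|\le C\varepsilon(L+r_t)$. Since $r_t$ is increasing, with $g=g(i)$ we obtain
$$\langle v_i,w_A(t)\rangle=y_iF_g(t)+r_t+O\big(\varepsilon(L+r_T)\big).\tag{3}$$

Let $h=\eta_Ad$. Then $r_{t+1}-r_t=he^{-\langle v_i,w_A(t)\rangle}\le hn\le1$, because the loss is nonincreasing by Lemma 2. For $x\in[0,1]$ we have $x\le e^x-1\le2x$. Hence $e^{r_{t+1}}-e^{r_t}$ lies between one and two times $he^{r_t-\langle v_i,w_A(t)\rangle}$. Summing and using (3),
$$r_T=\log\Big(1+h\sum_{t<T}e^{-y_iF_g(t)}\Big)+O\big(1+\varepsilon(L+r_T)\big).$$
By (1), the same formula holds for $d\bar\beta_i(T)$ with error $O(1)$. Also, (1) and Lemma 3 give $d\bar\beta_i(T)\le3L$. Therefore
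$$d\beta_i(T)\le4L,\qquad d\beta_i(T)=d\bar\beta_i(T)+O(\varepsilon L).\tag{4}$$
Substituting into (3) and using Lemma 3 proves $m_i(0)=L+O(\varepsilon L)$.

### A.3 Forgetting Stage

We first bound the initial margins. For $j\in B$, Lemmas 1(c) and 3 and the estimates above give
$$|\langle v_j,w_A(T)\rangle|\le|F_{g(j)}(T)|+C\varepsilon L+C\sqrt\ell\,\rho L\le2L.$$
By Lemma 4 and (4), $|\langle v_j,w_A^{(i)}(T)\rangle|\le2L+3d\beta_i\le14L$. Thus the second-stage conclusions of Lemmas 4 and 5 apply.

Fix $t$ with $R\ge L$, and write $w=w_B(t)$ and $w^{(i)}=w_B^{(i)}(t)$. We decompose
$$m_i(t)=y_i\langle\mu_g,w\rangle+\langle\zeta_i,w-w^{(i)}\rangle+R\langle\zeta_i,u\rangle+\langle\zeta_i,w^{(i)}-Ru\rangle.$$

**Signal.** By Lemmas 3 and 4, the first term is $y_iF_g+O(\sqrt{ns_g/d}\,\rho R)$.

**Memory.** The coefficients $\beta_i$ and $\bar\beta_i$ are constant during the second stage. By Lemma 4 and (4), the second term is $d\bar\beta_i+O(\varepsilon L)$.

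**Noise.** Lemma 1 gives $\|u\|=(1+O(\sqrt{n/d}))\rho_B$ and $|\xi_i|\le C\sqrt\ell$. So the third term is $\rho_B\xi_iR+O(\sqrt{n\ell/d}\,\rho R)$.

**Remainder.** By Lemmas 1, 3, and 4,
$$\|w^{(i)}-Ru\|\le\|w^{(i)}-w\|+\|w-V\bar\beta\|+\|V(\bar\beta-R\alpha^B)\|\le C\big(L/\sqrt d+\sqrt{n/d}\,\rho R+\rho L\big).$$
Since $\rho\ge(2d)^{-1/2}$, Lemma 5 bounds the fourth term by $C\varepsilon L+C\sqrt{n\ell/d}\,\rho R$.

By (1), the four terms sum to $\bar m_i+\rho_B\xi_iR$, up to the error in (2). Lemma 3(b) evaluates $\bar m_i$, which completes the proof of Theorem 5. ∎

### A.4 Asymptotic Analysis

In Theorems 6 and 8, we let $n\to\infty$ with $\delta=1/n$, assume (A.1)–(A.3), and suppose that $\varepsilon\to0$. We write $x_+=\max\{x,0\}$ and $1/\infty=0$.

**Theorem 6 (Forgetting Times).**

1. *Suppose $ns/d\to0$, with arbitrary groups and labels. Put $\kappa_i=y_is_{g(i)}b^B_{g(i)}/\sqrt{nd}$. With probability tending to one, uniformly over $i\in A$,*
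$$\frac{\sqrt{d/n}}{\tau_i}=(-\kappa_i-\xi_i+e_i)_+,\qquad |e_i|\le o(1)\,(1+|\kappa_i|+|\xi_i|).\tag{5}$$
*In particular, $\mathbb P(\mathrm{ssft}_i=\infty)=\Phi(\kappa_i)+o(1)$. Rare examples have $\kappa_i=0$.*

2. *In the noisy mixture, suppose $\kappa/\sqrt{\log2M}\to\infty$. With probability tending to one, uniformly over $i\in\mathcal M$,*
$$\tau_i=(1+o(1))\,\frac{1+\lambda^2\theta_A}{\lambda\theta_B}.$$

*Proof.* Consecutive values of $R$ differ by at most $\log2=o(L)$. In particular, the first step $t_0$ with $R\ge L$ has $R(t_0)=(1+o(1))L$.

**Part 1.** We have $|\nu_g^S|\le\lambda_g^S\le ns/d\to0$. Hence $\rho_A,\rho_B\sim\sqrt{n/d}$ and $y_i\nu_{g(i)}^B=(1+o(1))\kappa_i\sqrt{n/d}$. Put $x=\sqrt{n/d}\,R/L$ and $f_i=-\kappa_i-\xi_i$. For some deterministic $\epsilon_n\to0$ and all $t\ge t_0$, (2) gives
$$|m_i(t)/L-1+f_ix|\le\epsilon_n+E_ix,\qquad E_i=\epsilon_n(1+|\kappa_i|+|\xi_i|).\tag{6}$$
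Since $\sqrt{n/d}\,(1+|\kappa_i|+|\xi_i|)\to0$ uniformly, we have $m_i(t_0)>0$. So $\mathrm{ssft}_i>t_0$.

If $\mathrm{ssft}_i$ is finite, the margin is nonpositive at that step and positive one step earlier. If it is infinite, (6) forces $f_i\le E_i$. In both cases,
$$(1-o(1))(f_i-E_i)_+\le\sqrt{d/n}\,/\tau_i\le(1+o(1))(f_i+E_i)_+,$$
which proves (5).

**Part 2.** Passing to subsequences, we may assume that $ns/d$ either tends to zero or is bounded away from zero.

In the first case, $\kappa_i=-(1+o(1))\kappa$ on $\mathcal M$, and $\max_{\mathcal M}|\xi_i|=o_P(\kappa)$. So (5) gives $\tau_i\sim\sqrt{d/n}/\kappa\sim1/(\lambda\theta_B)$. This is the claim, since $\lambda\to0$.

In the second case, $\lambda$ is bounded away from zero, and $\rho_B|\xi_i|\le C\varepsilon$. For all $t\ge t_0$, (2) gives
$$m_i(t)=\begin{cases}(1+\lambda^2\theta_A+o(1))L-(\lambda\theta_B+o(1))R,&i\in\mathcal M,\\ (1+o(1))L+o(1)R,&i\in\mathcal R.\end{cases}\tag{7}$$
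The first line is positive at $t_0$, because $1+\lambda^2\theta_A-\lambda\theta_B\ge\theta_A(1-\lambda+\lambda^2)\ge3\theta_A/4$. It is also eventually negative. Evaluating it at $\mathrm{ssft}_i-1$ and $\mathrm{ssft}_i$ proves the claim. ∎

### A.5 Intermediate Time Analysis

We begin with the setting of [14]. Two typical groups and one rare group all have signal $s$. The second split is correctly labeled and consists of the two typical groups, with at least $n/4$ examples from each. The first split contains one rare example. Its other examples are typical, and exactly one of them is mislabeled. Let $\lambda_*$ be the value of $\lambda_g^B$ for the group of the mislabeled example.

**Theorem 7 (Intermediate-Time Forgetting).** *In this setting, assume (A.1), (A.3), $0<s\le d$, $d\ge Cn\log(n/\delta)$, and $L\ge C\chi$. With probability at least*
$$1-\delta-4\exp\Big(-\frac{c\,ns^2}{d+ns}\Big),$$
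*both of the following hold:*

1. *The mislabeled example has negative margin whenever $R(t)\ge3L/\lambda_*$.*
2. *The rare example has positive margin whenever $L\le R(t)\le8L/\lambda_*$.*

*Remark:* The exponent in [14] is $k^2\mu^2\Delta^2/(c\sigma^2d)$, derived with $\Delta\le1$ and $\mu>\sigma$, so it is $O(s^2/d)$. Under their assumption $d\ge Cns$, ours is of order $ns^2/d$. The signal required for a nontrivial bound thus drops by a factor of $\sqrt n$.

*Proof.* Consider a group with $k$ members in split $S$, of which $f$ are flipped. Its contribution to $\rho_S^2$ is
$$\frac{kd+4sf(k-f)}{d(d+sk)}\le\frac{k}{d+sk}+\frac{4f}d.$$
Hence $\rho^2\le2n/(d+ns)+5/d\le12n/(d+ns)$, using $s\le d$. In particular, $\rho^2s\le12$. Also, $n\ell/d=(n/d)\log(d/n)+(n/d)\log(n/\delta)$ is small. So (A.2) holds.

Let $\Lambda=ns^2/(d+ns)\le s$. Since $\lambda_*\ge ns/(4(d+ns))$, we have $\lambda_*^2/\rho^2\ge\Lambda/192$. We may assume that $\Lambda$ exceeds a large constant, because the claim is otherwise vacuous for small $c$. The coefficient of $R$ on the right of (2), divided by $\lambda_*$, is then at most
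$$C\sqrt{\frac{n(\ell+s)}{d\Lambda}}=C\sqrt{\frac{n\ell}{d\Lambda}+\frac1s+\frac nd}\le\frac1{20}.$$
With probability at least $1-4e^{-c\Lambda}$, both examples satisfy $\rho|\xi_i|\le\lambda_*/20$. By (2), the mislabeled margin is then at most $2.1L-0.9\lambda_*R$, and the rare margin is at least $0.9L-0.1\lambda_*R$. ∎

We now return to the noisy mixture. Define
$$\mathcal E=\Big\{\max_{i\in\mathcal M}\mathrm{ssft}_i<\min_{i\in\mathcal R}\mathrm{ssft}_i\Big\},\qquad \kappa^*=\sqrt{2\log M}+\sqrt{2\log N}.$$

**Theorem 8 (Sharp Threshold).** *Fix $\gamma>0$.*

1. *If $\kappa\to\infty$ and $\kappa\ge(1+\gamma)\kappa^*$, then $\mathbb P(\mathcal E)\to1$. Moreover, there is a deterministic $T'$ such that, with probability tending to one, all mislabeled examples are forgotten by time $T'$ and all rare examples are classified correctly at time $T'$.*
2. *If $MN\to\infty$ and $\kappa\le(1-\gamma)\kappa^*$, then $\mathbb P(\mathcal E)\to0$.*
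3. *If $M,N$ are fixed and $\kappa\to\kappa_0<\infty$, then for independent standard Gaussians $G_i,G'_j$,*
$$\mathbb P(\mathcal E)\to\mathbb P\Big(\max_{i\le M}G_i+\big(\max_{j\le N}G'_j\big)_+<\kappa_0\Big)<1.$$

*Proof.* We again pass to subsequences.

**Strong Signal.** Suppose $ns/d$ is bounded away from zero. Then $\kappa\gtrsim\sqrt{d/n}\gg\sqrt{\log n}$, so only part 1 can apply. By (7), we may take $T'$ to be the first step with $R\ge3L/(\lambda\theta_B)$.

**Weak Signal.** Suppose $ns/d\to0$. Let $X=\max_{\mathcal M}\xi_i$ and $Y=\max_{\mathcal R}(-\xi_i)$. These are independent, with
$$X=\sqrt{2\log M}+O_P(1),\qquad Y=\sqrt{2\log N}+O_P(1).$$
The same estimates hold for the maxima of $|\xi_i|$. By (5), outside an event of vanishing probability,
$$\mathcal E\iff\kappa-X+e>(Y+e')_+,\qquad e,e'=o_P(1+\kappa+\kappa^*).$$
This proves parts 2 and 3.

For part 1, let $D=\kappa-\kappa^*\ge\gamma\kappa/(1+\gamma)$, and set
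$$f=\sqrt{2\log N}+D/2=\kappa-\sqrt{2\log M}-D/2\in[D/2,\kappa].$$
Take $T'$ to be the first step at which the variable $x$ in (6) reaches $1/f$. Then $R(T')/L\ge\sqrt{d/n}/\kappa\to\infty$, so (6) applies. It shows that every rare margin at time $T'$ is at least $(D/(2f)-o_P(1))L$. It also shows that every mislabeled margin, at every $t\ge T'$, is at most $-(D/(2f)-o_P(1))L$. Since $D/f$ is bounded away from zero, the claim follows. ∎

### A.6 Lower Bound

Let $I\subset A$ consist of one mislabeled example and $N$ rare examples, all from distinct groups and all with the same observed label. A *detector* sees both splits and the set $I$, and outputs an element of $I$, possibly at random. We call it *invariant* if rotating all inputs leaves its output law unchanged and permuting the candidates permutes that law accordingly.

Choosing the smallest SSFT, with random tie-breaking, is an invariant detector. Methods that exploit sparsity of the means in a known basis are not invariant.

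**Theorem 9 (Optimality).** *If $d\ge3$ and $ns^2\le cd\log(N+1)$, every invariant detector outputs the mislabeled example with probability at most $2/3$.*

*Proof.* We use two published inequalities. The first is the Gaussian log-Sobolev inequality [6]: if $P$ has density $\phi$ with respect to $\mathcal N(0,I)$, then $\mathrm{KL}(P\|\mathcal N(0,I))\le\frac12\mathbb E_P\|\nabla\log\phi\|^2$. The second follows from concentration on $SO(d)$ [15, Chapter 5]: a Haar rotation $U$ satisfies $\log\mathbb Ee^{\langle H,U\rangle}\le C\|H\|_F^2/d$ for every matrix $H$.

Replace each $\mu_g$ by $U\mu_g$. By invariance, the success probability is unchanged. Let $P$ be the resulting law of the data, and let $\hat U=\mathbb E[U\mid\text{data}]$. The variational formula for relative entropy [7, Chapter 4], applied with $H=d\hat U/(2C)$, gives
$$\|\hat U\|_F^2\le\frac{4C}d\,\mathrm{KL}(P_{U\mid\text{data}}\|P_U).$$
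The expectation of this divergence is the mutual information between $U$ and the data. Comparison with pure noise bounds it by $\frac12\sum_js_{g(j)}\le ns$. Hence $\mathbb E\|\hat U\|_F^2\le Cns/d$.

Let $Q$ be obtained from $P$ by replacing the inputs in $I$ with independent standard Gaussians. Conditionally on the other inputs, the law under $P$ of the inputs in $I$ is a Gaussian location mixture. Differentiating its density $\phi$ gives $\nabla\log\phi=(\hat U\mu_{g(i)})_{i\in I}$. These means are orthogonal, so
$$D:=\mathrm{KL}(P\|Q)\le\frac s2\,\mathbb E\|\hat U\|_F^2\le\frac{Cns^2}d.$$

Under $Q$ the candidates are exchangeable, so the detector succeeds with probability $1/(N+1)$. By Pinsker's inequality and data processing, its success probability under $P$ is at most
$$\min\Big\{\frac1{N+1}+\sqrt{D/2},\ \frac{D+\log2}{\log(N+1)}\Big\}.$$
For small $c$, the first bound suffices when $N\le2$, and the second when $N\ge3$. ∎

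### A.7 Concentration Inequalities and Additional Lemmas

We assume (A.1)–(A.3) throughout. Let $P_i$ be the orthogonal projection onto the span of $\{v_j:j\ne i\}$.

**Lemma 1 (Concentration).** *With probability at least $1-\delta/2$:*

*(a) $\|\bar K^{-1/2}(K-\bar K)\bar K^{-1/2}\|\le C\sqrt{n/d}\le1/2$. In particular, $K\succeq(d/2)I$ and $\|v_j\|^2\le3d$.*

*(b) For all $g$ and $i$, we have $\|Z^\top\mu_g\|\le C\sqrt{ns_g}$, $\ |\|\zeta_i\|^2-d|\le C\sqrt{nd}$, and $\|P_i\zeta_i\|\le C\sqrt n$.*

*(c) For $i\in A$ and $j\in B$, we have $|\xi_i|\le C\sqrt\ell$ and $|\langle\zeta_j,w_A(T)\rangle|\le C\sqrt\ell\,\|w_A(T)\|$.*

*Proof.* Let $\Pi$ project onto the span of the at most $2n$ means that occur. The standard singular value bounds for Gaussian matrices [19, Chapter 4] give $\|Z^\top Z-dI\|\le C\sqrt{nd}$ and $\|\Pi Z\|\le C\sqrt n$, except with probability $e^{-n}/4\le\delta/4$. With $V_0=V-Z$, we have $\|a\|_*^2=\|V_0a\|^2+d\|a\|^2$, and
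$$|a^\top(K-\bar K)a|\le2\|V_0a\|\,\|\Pi Za\|+C\sqrt{nd}\,\|a\|^2\le C\sqrt{n/d}\,\|a\|_*^2.$$
This proves (a) and the first two bounds in (b).

The projection $P_i$ has rank at most $2n$ and is independent of $\zeta_i$. Likewise, $w_A(T)$ is independent of $\zeta_j$ for $j\in B$. Chi-squared and Gaussian tail bounds, with a union bound, give the remaining claims. ∎

The next lemma collects estimates that are familiar from work on stability and implicit bias [8, 10].

**Lemma 2 (Gradient Steps).** *Let $\mathcal L(w)=\sum_je^{-\langle a_j,w\rangle}$ with $\|a_j\|^2\le3d$. Let $H>0$ satisfy $\omega:=3d\eta H\le1/2$. Then a gradient step of size $\eta$ does not increase the loss on $\{\mathcal L\le H\}$, and is $1$-Lipschitz on this set. If $\langle a_j,w^*\rangle\ge1$ for all $j$, then iterates started in this set, with losses $\mathcal L_t$, satisfy*
$$\sum_{k<t}\|w_{k+1}-w_k\|\le(1+2\omega)\|w^*\|\log\frac{\mathcal L_0}{\mathcal L_t},\qquad \frac{\eta t}{2\|w^*\|^2}\le\frac1{\mathcal L_t}-\frac1{\mathcal L_0}\le6d\eta t.\tag{8}$$

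*Proof.* The sublevel set is convex, and $0\preceq\eta\nabla^2\mathcal L\preceq\omega I$ on it. This gives the Lipschitz bound.

A step changes each margin by at most $\omega$. Since $1-x\le e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$(1-\omega)\eta\|\nabla\mathcal L(w_k)\|^2\le\mathcal L_k-\mathcal L_{k+1}\le\eta\|\nabla\mathcal L(w_k)\|^2.$$
Moreover, $\mathcal L/\|w^*\|\le\|\nabla\mathcal L\|\le\sqrt{3d}\,\mathcal L$. It follows that $\mathcal L_{k+1}\ge\mathcal L_k/2$ and
$$\log\frac{\mathcal L_k}{\mathcal L_{k+1}}\ge\frac{\mathcal L_k-\mathcal L_{k+1}}{\mathcal L_k}\ge\frac{(1-\omega)\|w_{k+1}-w_k\|}{\|w^*\|},\qquad \frac{\eta}{2\|w^*\|^2}\le\frac1{\mathcal L_{k+1}}-\frac1{\mathcal L_k}\le6d\eta.$$
Summing over $k$ proves (8). ∎

We apply Lemma 2 with $H=n$ in the first stage and $H=ne^{14L}$ in the second. Both choices are allowed by (A.3), and the second has $\omega\le d^{-5}$.

**Lemma 3 (Reference Dynamics).** *Let $\mathrm{Len}$ be the total length of the reference trajectory up to the current step, counting both stages.*

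*(a) At the end of the first stage, $\bar m_i=L+O(\chi)$ for $i\in A$, $\ F_g=\nu_g^AL+O(\chi)$ for all $g$, and $\mathrm{Len}\le C\rho L$.*

*(b) In the second stage, whenever $R\ge L$, we have $\mathrm{Len}\le C\rho R$, $\ \|\bar\beta-R\alpha^B\|_*\le C\rho L$, and*
$$\bar m_i=(1-y_i\lambda_g^B\nu_g^A)L+y_i\nu_g^BR+O(\chi)\qquad(i\in A,\ g=g(i)).$$

*Proof.* Consider training on split $S$. Different groups evolve independently, so fix a group $g$. Let $h=\eta_Sd$, and let $F^0$ be the value of $F_g$ at the start of the stage. Thus $F^0=0$ in the first stage. Once (a) is proved, $|F^0|\le L+O(\chi)$ in the second.

Let $a_\pm$ be $s_g/d$ times the number of members of $g$ in $S$ with label $\pm1$, and put $a=a_++a_-$. Members of $g$ in $S$ with the same label have the same margin. The pair $m=(m_+,m_-)$ of these margins starts at $(F^0,-F^0)$ and evolves by
$$m\mapsto m+hQe^{-m},\qquad Q=\begin{pmatrix}1+a_+&-a_-\\-a_+&1+a_-\end{pmatrix}.\tag{9}$$
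If a label does not occur, we delete its coordinate.

**Exact Solutions.** The vector $q=(1-\nu_g^S,1+\nu_g^S)$ satisfies $Qq=\mathbf 1$. Its entries lie in $[1/(1+a),2]$, so $|\log q_\pm|\le\chi$. Consequently, $\psi_t\mathbf 1-\log q$ solves (9) whenever $\psi_{t+1}=\psi_t+he^{-\psi_t}$.

**Comparison.** By (A.3) and $e^\chi\le n+2\le d$, we have $he^{|F^0|+3\chi}\le1$ in both stages. Hence the Jacobian of (9) is entrywise nonnegative on the quadrant $\{m_\pm\ge-|F^0|-2\chi\}$, and the map preserves order there. The exact solutions with $\psi_0=\pm(|F^0|+\chi)$ stay in this quadrant and initially enclose $m$. By induction, they enclose it forever.

Both solutions satisfy $h\le e^{\psi_{t+1}}-e^{\psi_t}\le2h$, and so $ht\le e^{\psi_t}\le e^{|F^0|+\chi}+2ht$. At the times considered in (a) and (b), it follows that
$$m_\pm=\log(ht)+O(\chi).\tag{10}$$

**Margins.** By (1), $F_g-F^0=a_+(m_+-F_g)-a_-(m_-+F_g)$. Solving for $F_g$ gives
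$$F_g=(1-\lambda_g^S)F^0+\nu_g^S\log(ht)+O(\chi).$$
This also holds when $g$ is absent from $S$. During the second stage, $\bar m_i$ changes by exactly $y_i(F_g-F^0)$ for $i\in A$. The formulas for $F_g$ and $\bar m_i$ follow.

**Length.** By (10), the logarithm of the loss decreases by $O(L)$ in the first stage and by $O(R)$ in the second. Apply (8) with $w^*=\sum_j\alpha_j^S\bar v_j$, which has norm $\rho_S$.

**Coefficients.** The part of $\bar\beta$ supported on $A$ has $\|\cdot\|_*$-norm at most $C\rho L$, by the length bound in (a). For the part supported on $B$, put $r=\bar K_{BB}(\bar\beta_B-R\alpha^B)$. This is the change in the second-split margins minus $R\mathbf 1$. By (10), its entries are $O(L)$, and they depend only on group and label.

On such vectors, $\bar K_{BB}$ acts in each group as $dQ$, and $Q^{-1}$ is entrywise nonnegative. Hence $|\bar K_{BB}^{-1}r|\le CL\alpha^B$ entrywise. Therefore
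$$\|\bar\beta_B-R\alpha^B\|_*^2=r^\top\bar K_{BB}^{-1}r\le CL^2\rho_B^2.\qquad∎$$

**Lemma 4 (Stability).** *On the event of Lemma 1, at every step of the first stage, for all $g$ and all $i\in A$,*
$$\|w-V\bar\beta\|\le C\sqrt{n/d}\,\mathrm{Len},\qquad |\langle\mu_g,w\rangle-F_g|\le C\sqrt{ns_g/d}\,\mathrm{Len},$$
$$\|w-w^{(i)}\|\le\sqrt{3d}\,\beta_i,\qquad \langle\zeta_i,w-w^{(i)}\rangle=\big(1+O(\sqrt{n/d})\big)d\beta_i.$$
*The same bounds hold throughout the second stage, provided that the margins of $w_A(T)$ and $w_A^{(i)}(T)$ on $B$ lie in $[-14L,14L]$.*

*Proof.* Let $D=V(K^{-1}\bar K-I)$. By Lemma 1(a),
$$\|Da\|=\|K^{-1/2}(\bar K-K)a\|\le C\sqrt{n/d}\,\|a\|_*.$$
The vector $\tilde w=V\bar\beta+D\bar\beta$ has margins $V^\top\tilde w=\bar m$. It therefore lies in the sublevel set of Lemma 2, and a true gradient step moves it by $V\Delta\bar\beta$, where $\Delta\bar\beta$ is the reference increment. The next value of $\tilde w$ differs from the result of that step by $D\Delta\bar\beta$.

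Since gradient steps are $1$-Lipschitz, $\|w-\tilde w\|\le\sum\|D\Delta\bar\beta\|\le C\sqrt{n/d}\,\mathrm{Len}$. As $\|\bar\beta\|_*\le\mathrm{Len}$, the first bound follows. The second follows from the first, Lemma 1(b), and
$$\langle\mu_g,V\bar\beta\rangle=F_g+\langle Z^\top\mu_g,\bar\beta\rangle,\qquad \|\bar\beta\|\le\mathrm{Len}/\sqrt d.$$

A step of the full run is a gradient step without example $i$, followed by the addition of $(\Delta\beta_i)v_i$ with $\Delta\beta_i\ge0$. Both runs remain in the sublevel set of the loss without $i$. Lemma 2 thus gives $\|w-w^{(i)}\|\le\beta_i\|v_i\|$.

Finally, $w-w^{(i)}-\beta_iv_i$ lies in the range of $P_i$ and has norm at most $2\sqrt{3d}\,\beta_i$. By Lemma 1(b), its inner product with $\zeta_i$ is $O(\sqrt{nd}\,\beta_i)$. The same lemma gives $\langle\zeta_i,v_i\rangle=d+O(\sqrt{nd})$, which proves the last bound. ∎

**Lemma 5 (Uniformity in Time).** *Let $\Gamma_i$ consist of the vectors $w_A^{(i)}(t)/L$ for $t\le T$. If the margins of $w_A^{(i)}(T)$ on $B$ lie in $[-14L,14L]$, include also the vectors $w_B^{(i)}(t)/R(t)$ for all $t$ with $R(t)\ge L$. Outside an event of probability $\delta/2$, the conclusions of Lemma 1 imply that*
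$$|\langle\zeta_i,p-p_0\rangle|\le C\sqrt\ell\,\big(\|p-p_0\|+d^{-3/2}\big)\qquad\text{for all }i\in A,\ p\in\Gamma_i,\ p_0\in\{0,u\}.$$

*Proof.* Condition on all inputs other than $x_i$. This fixes $\Gamma_i$ and $u$. We need only consider the case in which the Gram matrix of $\{v_j:j\ne i\}$ is at least $(d/2)I$ and has diagonal at most $3d$, since Lemma 1(a) fails otherwise. We claim that $\Gamma_i$ is then covered by $d^C$ balls of radius $d^{-2}$.

For either split of the run without $i$, the minimum-norm vector $\hat w$ with all margins at least one satisfies $\|\hat w\|^2\le2n/d\le1$. Put $J=dL$. By (8), the first-stage trajectory has length at most $2\log(1+6ne^L)\le J$.

Now suppose that the second stage is included in $\Gamma_i$, and let $\hat w$ refer to $B$. Then $|\log\mathcal L_0|\le J$, and (8) gives
$$e^R/(2d)\le1/\mathcal L_t\le e^{14L}+6e^R.$$
Hence $|\log(1/\mathcal L_t)-R|\le J$ when $R\ge L$. By (8) again, the total length of the trajectory up to step $t$ is at most
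$$(1+2d^{-5})\|\hat w\|R+5J.\tag{11}$$
This also bounds the norm of $w=w_B^{(i)}(t)$.

By the KKT conditions, $\hat w=\sum_{j\in B}\hat\alpha_jv_j$ with $\hat\alpha_j\ge0$ and $\sum_j\hat\alpha_j=\|\hat w\|^2$. Every margin of $w$ on $B$ is at least $\log(1/\mathcal L_t)$, so $\langle w,\hat w\rangle\ge\|\hat w\|^2(R-J)$. For $R\ge d^6L$, we conclude that
$$\|w/R-\hat w\|^2\le(\|\hat w\|+7d^{-5})^2-\|\hat w\|^2+2d^{-5}\le d^{-4}.$$
A single ball therefore covers all of these times.

By the length bounds, every remaining point of $\Gamma_i$ is a scalar in $[0,1]$ times a point on one fixed curve, which starts at the origin and has length at most $Cd^6$. Discretizing the scalar and the curve proves the claim.

The centers of the balls are independent of $\zeta_i$. A Gaussian union bound gives $|\langle\zeta_i,p'-p_0\rangle|\le C\sqrt\ell\,\|p'-p_0\|$ for all centers $p'$ and both choices of $p_0$, except with probability $\delta/(2n)$. Moving from a center to a point in its ball changes the inner product by at most $\|\zeta_i\|d^{-2}\le2d^{-3/2}$, and the norm by at most $d^{-2}$. A union bound over $i\in A$ completes the proof. ∎
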